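\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{From Scalars to Ginibre Products: A Short Proof of the\\
Critical Local Statistics of Lyapunov Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product of $M$ independent $N\times N$ complex Ginibre matrices is a solvable
model of multiplicative time evolution. When $M,N\to\infty$ with
$N/M\to a\in(0,\infty)$, its Lyapunov exponents are governed locally by two
kernels found by Akemann, Burda and Kieburg, one in the bulk and one at the
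soft edge. Liu, Wang and Wang proved these limits by asymptotic analysis of a
double contour integral. We obtain both from one application of dominated
convergence. The kernel at finite $M$ and $N$ is a fixed functional of the moment
generating function of a scalar random variable, and one elementary inequality
supplies the majorant. The variable becomes Gaussian in the bulk, and Gaussian
plus Gumbel at the edge. The argument works near the $n$th exponent whenever
$n/M$ has a finite positive limit and $N-n$ is fixed or tends to infinity. We
also prove the agreement with Dyson's Brownian motion from equidistant points, and the
degeneration of the two limiting kernels to picket fence, sine and Airy
statistics.
\end{abstract}

\section*{Introduction}

Products of random matrices describe systems that evolve by repeated linear
steps, and their Lyapunov exponents measure the growth rates \cite{FK}. For $M$
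complex Ginibre factors of size $N$, two limits are well understood. If
$M\to\infty$ at fixed $N$, the exponents freeze at deterministic positions,
with Gaussian fluctuations \cite{Newman,ABK14}. If $N\to\infty$ at fixed $M$, they show the
sine and Airy statistics of the Gaussian Unitary Ensemble (GUE) \cite{LWZ}.

Akemann, Burda and Kieburg \cite{ABK19} located the transition at $M\propto N$
and computed the limiting kernels in the bulk and at the soft edge. Their saddle
point derivation is detailed in \cite{ABK20}. Liu, Wang and Wang \cite{LWW}
found the edge limit independently and gave rigorous proofs of both limits
(Theorem~1.2 and Section~3.2 there). They start from the double contour
integral of \cite{KZ}, estimate the integrand along specially chosen contours,
and treat edge and bulk separately. That method has been carried over to other
factors \cite{GuLiu,Gu}. The edge process is universal for a class of unitarily
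invariant products \cite{Ahn}, and both kernels occur in the DMPK model of a
disordered wire \cite{WW}.

We give one short proof for bulk and edge together. Its random matrix input is the
joint density at finite $M$ and $N$, on which the proofs in \cite{ABK20,LWW} also
rest. The convergence proof consists of the Lemma below and the paragraph after
it. It moves no contour, locates no saddle point, and does not split the
integration into local and global parts. Evaluating the limit then gives the
formulas of \cite{ABK19}, with a few misprints of the arXiv text corrected
(Theorems~\ref{thm:bulk} and~\ref{thm:soft}). Four propositions establish the
accompanying statements of \cite{ABK19}. The theorems do not depend on them.

Several ingredients are borrowed. The sum formula \eqref{eq:finite} is the
starting point of \cite{ABK19}. We rederive it by a biorthogonalisation of the
kind used for ensembles of derivative type \cite{KK,CZ}. Our centring, and the use of
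convexity of $\log\Gamma$ to suppress distant summands, appear in
\cite[Sec.~III\,B]{ABK20}. The decay of the gamma factors on vertical lines is
obtained from the digamma series in \cite[Eq.~(2.9)]{LWW}. The Fourier
representation \eqref{eq:sinc} is used in \cite{ABK20}, and it factorises the
limiting edge kernel in \cite{Berezin}. What we add is the reduction to a scalar
central limit theorem, with one explicit bound that controls the whole sum and
the whole integral at every position in the spectrum.

\section*{Qualitative Discussion}

Let $X_1,\dots,X_M$ be independent $N\times N$ matrices with independent entries
of density $\pi^{-1}e^{-|z|^2}$, and let $Y=X_M\cdots X_1$. If $x_1,\dots,x_N$
are the eigenvalues of $Y^\dagger Y$, the Lyapunov exponents are
$(\log x_i)/2M$. The correlation functions of the $x_i$ have the form
$\det[K(x_i,x_j)]$, with the kernel $K$ given in \eqref{eq:finite}. Multiplying
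$K(x,y)$ by a ratio $g(x)/g(y)$ does not change them.

Write $\psi=\Gamma'/\Gamma$. For real $n\ge1$ let $G_n$ be a gamma variable of shape
$n$. The moment generating function of $\log G_n-\psi(n)$ is
\begin{equation}\label{eq:phi}
\varphi_n(z)=\frac{\Gamma(n+z)}{\Gamma(n)}\,e^{-z\psi(n)}
=\prod_{r=n,n+1,\dots}\frac{e^{z/r}}{1+z/r},
\end{equation}
by the Weierstrass product. We regard it as a meromorphic function. This and the
other standard facts about $\Gamma$ and $\psi$ used below are in \cite[Ch.~5]{NIST}.

Choose a position $n\in\{1,\dots,N\}$, counted from the bottom of the spectrum,
and let $d=N+1-n$ be the same position counted from the top. Consider the sum of
$M+1$ copies of $\log G_n$ and one copy of $-\log G_d$, all independent. Its mean,
variance and centred moment generating function are
\begin{equation}\label{eq:Phi}
\mu=(M+1)\psi(n)-\psi(d),\qquad \sigma^2=(M+1)\psi'(n)+\psi'(d),\qquad
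\Phi(z)=\varphi_n(z)^{M+1}\varphi_d(-z).
\end{equation}
The first $M+1$ summands have total variance about $M/n$, so $n\propto M$ is the scale
on which they obey a central limit theorem without rescaling. The last summand,
once centred, disappears in the bulk, where $d\to\infty$. At the soft edge, $d=1$, it is a
Gumbel variable.

To pass from this variable to the spectrum, define
\begin{equation}\label{eq:functional}
\cK[\Phi](u,v)=\sum_{k\in\Z}\int_\R\frac{dt}{2\pi}\,
\frac{\Phi(it)}{\Phi(k)}\,e^{ku-itv}\sinc(k-it),\qquad u,v\in\R .
\end{equation}
Here $1/\Phi(k)=0$ at a pole of $\Phi$, and
\begin{equation}\label{eq:sinc}
\sinc z=\frac{\sin\pi z}{\pi z}=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,e^{i\theta z},
\qquad\text{so that}\qquad |\sinc(k-it)|\le e^{\pi|t|}.
\end{equation}

\begin{theorem}\label{thm:main}
{\rm(a)} For all $M\ge1$ and $1\le n\le N$, with $x=e^{\mu+u}$ and $y=e^{\mu+v}$,
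\[
(y/x)^n\,x\,K(x,y)=\cK[\Phi](u,v).
\]
{\rm(b)} Let $M\to\infty$ and $n/M\to\alpha\in(0,\infty)$, with $d$ fixed or
$d\to\infty$. Then $\cK[\Phi]\to\cK[\Phi_\infty]$ locally uniformly on $\R^2$, where
\[
\Phi_\infty(z)=e^{z^2/2\alpha}\quad(d\to\infty),\qquad\qquad
\Phi_\infty(z)=e^{z^2/2\alpha}\varphi_d(-z)\quad(d\text{ fixed}).
\]
\end{theorem}

\section*{Kernel and Unfolding for Ginibre}

We use two published facts. First \cite{AKW}, the joint density of the $x_i$ on
$(0,\infty)^N$ is proportional to $\det[x_i^{j-1}]\det[w_j(x_i)]$, with
$1\le i,j\le N$ and
\[
w_j(x)=\int_{c+i\R}\frac{ds}{2\pi i}\,\Gamma(s)^{M-1}\Gamma(s+j-1)\,x^{-s},\qquad c>0 .
\]
Second \cite{Borodin}, a probability density proportional to
$\det[p_j(x_i)]\det[q_j(x_i)]$ with $\int p_iq_j=\delta_{ij}$ is determinantal with
kernel $\sum_jp_j(x)q_j(y)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The $w_j$ span the inverse Mellin transforms of $\Gamma(s)^MP(s)$, where $P$ is
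any polynomial of degree less than $N$. Let $q_j$ correspond to the Lagrange polynomial
\[
\ell_j(s)=\prod_{\substack{1\le i\le N\\ i\ne j}}\frac{s-i}{j-i}
=\frac{\Gamma(s)}{\Gamma(j)\,\Gamma(1+s-j)}\cdot
\frac{\Gamma(N+1-s)}{\Gamma(N+1-j)\,\Gamma(1+j-s)} .
\]
The two fractions are the products over $i<j$ and $i>j$. Mellin inversion gives
$\int_0^\infty x^{i-1}q_j(x)\,dx=\Gamma(i)^M\delta_{ij}$, so we take
$p_j(x)=x^{j-1}/\Gamma(j)^M$. Since $1/(\Gamma(1+z)\Gamma(1-z))=\sinc z$, we obtain
\begin{equation}\label{eq:finite}
xK(x,y)=\sum_{j=1}^N\int_{n+i\R}\frac{ds}{2\pi i}\,\frac{A(s)}{A(j)}\,
x^jy^{-s}\sinc(j-s),\qquad A(s)=\Gamma(s)^{M+1}\Gamma(N+1-s).
\end{equation}
The sum extends to $j\in\Z$, because $1/A$ vanishes at all other integers. Put
$j=n+k$ and $s=n+it$, and use $A(n+z)=A(n)e^{\mu z}\Phi(z)$.
\end{proof}

The next inequality controls the sum and the integral in \eqref{eq:functional} by the same function.

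\begin{lemma}
For integers $n\ge1$ and $k$, and real $t$,
\[
0\le\frac1{\varphi_n(k)}\le\exp\Big(-\frac{k^2}{2(n+|k|)}\Big),\qquad
|\varphi_n(it)|\le\exp\Big(-\frac{t^2}{2(n+|t|)}\Big).
\]
\end{lemma}

\begin{proof}
If $k\le-n$ then $1/\varphi_n(k)=0$, so let $k>-n$. Both $y-\log(1+y)$, for $y>-1$,
and $\log|1+iy|$, for real $y$, are at least $y^2/\big(2(1+|y|)^2\big)$. The first
follows from Taylor's formula and the second from $\log(1+y^2)\ge y^2/(1+y^2)$.
Apply this to each factor of \eqref{eq:phi} with $y=\tau/r$, where $\tau=k$ or $t$,
and use $\sum_{r\ge n}(r+|\tau|)^{-2}\ge1/(n+|\tau|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Expanding the logarithm of each factor in \eqref{eq:phi} gives, for $|z|\le n/2$,
\begin{equation}\label{eq:clt}
\log\varphi_n(z)=\tfrac12\psi'(n)z^2\big(1+O(|z|/n)\big),\qquad
\frac1n\le\psi'(n)=\sum_{r\ge n}\frac1{r^2}\le\frac1n+\frac1{n^2}.
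\end{equation}
Hence $\Phi(it)\to\Phi_\infty(it)$ and $1/\Phi(k)\to1/\Phi_\infty(k)$ for all $t$ and $k$.
By the Lemma, which also bounds the factors involving $\varphi_d$ by one,
\begin{equation}\label{eq:majorant}
\Big|\frac{\Phi(it)}{\Phi(k)}\Big|\le e^{-\omega(k)-\omega(t)},\qquad
\omega(\tau)=\frac{M\tau^2}{2(n+|\tau|)} .
\end{equation}
Fix $R\ge5$. If $M\ge4R$ and $|\tau|\ge4Rn/M$, then $\omega(\tau)\ge R|\tau|$.
As $n/M$ is bounded, the integrand in \eqref{eq:functional} is eventually at most
$C_R\,e^{-|k|-|t|}$ in modulus, for all $|u|\le R-1$ and $v\in\R$. For each $(k,t)$ it
converges uniformly in these $u,v$. Dominated convergence on $\Z\times\R$ finishes the proof.
\end{proof}

Theorem~\ref{thm:main} also tells us how to unfold. In a local variable $\xi$, given by an
increasing map $x(\xi)$, the points have the kernel
\[
\widehat K(\xi,\zeta)=\big(x(\zeta)/x(\xi)\big)^n\,x'(\xi)\,K\big(x(\xi),x(\zeta)\big).
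\]
Suppose, in the setting of part (b), that $\log x(\xi)-\mu\to u_0+u_1\xi$ and
$x'(\xi)/x(\xi)\to u_1$ locally uniformly. The limit in (b) is continuous, so
\begin{equation}\label{eq:unfold}
\widehat K(\xi,\zeta)\longrightarrow u_1\,\cK[\Phi_\infty](u_0+u_1\xi,\,u_0+u_1\zeta)
\end{equation}
locally uniformly. All correlation functions then converge locally uniformly as well.

The same majorant covers the deterministic regime. This includes every position
when $M\gg N$, and the hard edge ($n$ fixed, $M\to\infty$) whatever the size of $N$.

\begin{proposition}\label{prop:gauss}
If $M/n\to\infty$, with $N\ge n$ arbitrary, then
$\sigma\,\cK[\Phi](\sigma\xi,\sigma\zeta)\to e^{-\zeta^2/2}/\sqrt{2\pi}$ locally uniformly.
\end{proposition}

\begin{proof}
For $M\ge n$, \eqref{eq:clt} gives $M/n\le\sigma^2\le6M/n$. Thus $\sigma\to\infty$ and
$\omega(\tau)\ge\sigma^2\tau^2/(12(1+|\tau|))$. After the substitution $t\to t/\sigma$
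the integrand is bounded by
\[
\exp\Big(-|k|\sigma\Big(\frac{\sigma}{24}-|\xi|\Big)-\frac{t^2}{12(1+|t|)}+\frac{\pi|t|}{\sigma}\Big).
\]
Dominated convergence applies and only $k=0$ survives. By \eqref{eq:clt},
$\Phi(it/\sigma)\to e^{-t^2/2}$.
\end{proof}

The limit has rank one and trace one. It describes a single Gaussian exponent
at $\mu/2M$, of vanishing width $\sigma/2M$. The proof applies unchanged to
$\Phi_\infty$ as $\alpha\to0$, with $\omega(\tau)=\tau^2/2\alpha$ and
$\sigma^2=(\log\Phi_\infty)''(0)$.

\section*{Bulk Statistics}

Let $\erfi z=\frac2{\sqrt\pi}\int_0^ze^{w^2}dw$.

\begin{theorem}\label{thm:bulk}
Let $M\to\infty$, $n/M\to\alpha\in(0,\infty)$ and $N-n\to\infty$, and put
$x(\xi)=e^{\mu+\xi/\alpha}$. Then $\widehat K$ converges locally uniformly to
\begin{equation}\label{eq:bulk}
K_{\rm bulk}(\xi,\zeta)=\frac1{2\pi\alpha}\sum_{k\in\Z}e^{k(\xi-\zeta)/\alpha}\,
\re\erfi\Big[\frac\pi2\sqrt{2\alpha}+\frac{i(\zeta-k)}{\sqrt{2\alpha}}\Big].
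\end{equation}
If $N/M\to a\in(0,\infty)$, $p\in(0,1)$ and $n=\lfloor Np\rfloor+1$, the same limit,
with $\alpha=ap$, holds for
\[
x(\xi)=(Np+\Delta p+\xi)^M,\qquad
\Delta p=\lfloor Np\rfloor-Np+\frac12-ap\log\frac{1-p}p .
\]
\end{theorem}

The second scaling is that of \cite{ABK19}, where $\lfloor Np\rfloor-Np$ is
printed with the opposite sign. The first includes the critical window
$n\propto M\ll N$ near the hard edge.

\begin{proof}
Both scalings satisfy the hypothesis of \eqref{eq:unfold} with $u_0=0$ and $u_1=1/\alpha$.
For the second, $Np+\Delta p=n-\frac12+\alpha\log\frac p{1-p}$, and
$\psi(n)=\log(n-\frac12)+O(n^{-2})$ gives
\[
\mu=M\log(n-\tfrac12)+\log\frac p{1-p}+o(1)=\log x(\xi)-\frac\xi\alpha+o(1).
\]
It remains to evaluate $\alpha^{-1}\cK[e^{z^2/2\alpha}](\xi/\alpha,\zeta/\alpha)$.
Inserting \eqref{eq:sinc} makes the $t$-integral Gaussian, and we get
\begin{equation}\label{eq:theta}
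\int_{-\pi}^\pi\frac{d\theta}{2\pi}\,
\frac{e^{-(\zeta+i\alpha\theta)^2/2\alpha}}{\sqrt{2\pi\alpha}}
\sum_{k\in\Z}e^{k(\xi+i\alpha\theta)/\alpha-k^2/2\alpha}
=\sum_{k\in\Z}e^{k(\xi-\zeta)/\alpha}g_\alpha(\zeta-k),
\end{equation}
where
\begin{equation}\label{eq:g}
g_\alpha(\zeta)=\int_{-\pi}^\pi\frac{d\theta}{2\pi}\,
\frac{e^{-(\zeta+i\alpha\theta)^2/2\alpha}}{\sqrt{2\pi\alpha}}
=\frac1{2\pi\alpha}\re\erfi\frac{\pi\alpha+i\zeta}{\sqrt{2\alpha}} .
\end{equation}
The last step is the substitution $w=(\alpha\theta-i\zeta)/\sqrt{2\alpha}$.
\end{proof}

The left side of \eqref{eq:theta} is a theta function form of the kernel, as in \cite{LWW}.
Following \cite{ABK19}, we apply Poisson summation,
\[
\frac1{\sqrt{2\pi\alpha}}\sum_ke^{kw/\alpha-k^2/2\alpha}
=e^{w^2/2\alpha}\sum_me^{-2\pi^2\alpha m^2-2\pi imw},
\]
at $w=\xi+i\alpha\theta$. Integrating over $\theta$ gives
\begin{equation}\label{eq:poisson}
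e^{(\zeta^2-\xi^2)/2\alpha}K_{\rm bulk}(\xi,\zeta)
=\sum_{m\in\Z}e^{-2\pi^2\alpha m^2-2\pi im\xi}\,\sinc(\xi-\zeta-2\pi i\alpha m).
\end{equation}
With the sine written as two exponentials, this is the series that \cite{ABK19}
matched with Johansson's kernel \cite{Joh04}.

\begin{proposition}\label{prop:bulk}
As $\alpha\to\infty$, the kernel \eqref{eq:poisson} tends uniformly to the sine kernel
$\sinc(\xi-\zeta)$. As $\alpha\to0$, the density $K_{\rm bulk}(\xi,\xi)$ tends
vaguely to the picket fence $\sum_{k\in\Z}\delta(\xi-k)$.
\end{proposition}

\begin{proof}
A term with $m\ne0$ in \eqref{eq:poisson} has modulus at most
$e^{-2\pi^2\alpha(m^2-|m|)}/(2\pi^2\alpha|m|)$, so these terms sum to $O(1/\alpha)$.
By \eqref{eq:g}, $g_\alpha(\xi)$ is the centred normal density of variance $\alpha$ times
$\int_{-\pi}^\pi\frac{d\theta}{2\pi}e^{\alpha\theta^2/2-i\theta\xi}$. This factor is
bounded by $e^{\alpha\pi^2/2}$ and tends to one as $(\alpha,\xi)\to(0,0)$. Hence
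$g_\alpha\to\delta$, and the Gaussian tails allow us to sum over $k$ in \eqref{eq:theta}.
\end{proof}

\section*{Soft Edge Statistics}

Now take $n=N$ and $d=1$, and put $\beta=1-\log a+\frac1{2a}$.

\begin{theorem}\label{thm:soft}
Let $M\to\infty$ and $N/M\to a\in(0,\infty)$, and put
\[
x(\xi)=(M+1)^{M+1}(N/M)^M\big(1+a^{-2/3}\xi/M\big)^M .
\]
Then $\widehat K$ converges locally uniformly to
\begin{equation}\label{eq:soft}
K_{\rm soft}(\xi,\zeta)=\int_{c+i\R}\frac{ds}{2\pi i\,a^{2/3}}\,
\frac{\big(1-e^{-s/a-(\xi-\zeta)/a^{2/3}}\big)^{s-1}}{\Gamma(1+s)}\,
\exp\Big[\frac{s^2}{2a}-s\Big(\beta+\frac\zeta{a^{2/3}}\Big)\Big],
\end{equation}
where $c>a^{1/3}(\zeta-\xi)$ is arbitrary and the power is the principal one.
\end{theorem}

With $s=it$ this is the formula of \cite{ABK19}, up to two corrections. The term
printed there as $-t^2/a$ should be $-t^2/2a$, and the path has to pass to the right of
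the branch points.

\begin{proof}
Write $u=\beta+a^{-2/3}\xi$ and $v=\beta+a^{-2/3}\zeta$. Since
$(M+1)\psi(N)=(M+1)\log N-\frac1{2a}+o(1)$, we have $\log x(\xi)-\mu\to u+\psi(1)$.
Also $x'/x\to a^{-2/3}$. The function
$\Phi_\infty(z)=e^{\psi(1)z}e^{z^2/2a}\Gamma(1-z)$ contains the factor $e^{\psi(1)z}$,
which cancels the shift by $\psi(1)$ in \eqref{eq:functional}. By \eqref{eq:unfold},
$\widehat K\to a^{-2/3}E(u,v)$, where $E=\cK[e^{z^2/2a}\Gamma(1-z)]$.

Only $k\le0$ contributes to $E$. Replacing $k$ by $-k$ and using the reflection formula,
\begin{equation}\label{eq:E}
E(u,v)=\sum_{k\ge0}\frac{(-1)^k}{k!}\,e^{-ku-k^2/2a}
\int_{i\R}\frac{ds}{2\pi i}\,\frac{e^{s^2/2a-sv}}{(s+k)\,\Gamma(s)} .
\end{equation}
Each integrand is entire and has Gaussian decay in vertical strips. In the $k$th term
replace $s$ by $s-k$ and integrate over $c+i\R$. As
$\Gamma(s)/\Gamma(s-k)=k!\binom{s-1}k$,
\[
E(u,v)=\sum_{k\ge0}\int_{c+i\R}\frac{ds}{2\pi i}\,\frac{e^{s^2/2a-sv}}{\Gamma(1+s)}
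\binom{s-1}k\big(-e^{-s/a-u+v}\big)^k .
\]
The choice of $c$ makes $q=e^{-c/a-u+v}$ less than one, and
$\sum_k\big|\binom{s-1}k\big|q^k\le(1-q)^{-|s-1|}$. The Gaussian factor dominates this
bound, so the binomial series can be summed under the integral. The result is \eqref{eq:soft}.
\end{proof}

Both kernels also arise from Dyson's Brownian motion with equidistant starting
points \cite{Joh04,ABK19,ABK20}. In the present approach the reason is that
its scalar variable has the same limit.

\begin{proposition}\label{prop:dyson}
Fix $\alpha>0$. Let $W$ be an $N\times N$ Hermitian matrix with density proportional to
$e^{-\operatorname{tr}W^2/2}$, and let $h_1,\dots,h_N$ be the eigenvalues of
$\alpha^{-1}\big(\operatorname{diag}(1,\dots,N)+\sqrt\alpha\,W\big)$. Let $n\to\infty$,
with $d=N+1-n$ fixed or $d\to\infty$. Then the points $h_i-n/\alpha-\psi(n)+\psi(d)$ have
correlation kernels converging locally uniformly to $\cK[\Phi_\infty]$.
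\end{proposition}

\begin{proof}
The $h_i$ have density proportional to
$\det[h_i^{j-1}]\det[e^{-\alpha(h_i-j/\alpha)^2/2}]$ \cite{Joh01}. So the $x_i=e^{h_i}$ have
density proportional to $\det[x_i^{j-1}]\det[h_i^{j-1}e^{-\alpha h_i^2/2}]$. The functions in
the last determinant span the inverse Mellin transforms of $e^{s^2/2\alpha}P(s)$ with
$\deg P<N$. The proof of Theorem~\ref{thm:main}(a) therefore applies with
$e^{s^2/2\alpha}$ in place of $\Gamma(s)^M$. It gives the kernel
$\cK[e^{z^2/2\alpha}\varphi_n(z)\varphi_d(-z)]$ for the centred points. Since $\varphi_n\to1$,
the proof of (b) applies with $\omega(\tau)=\tau^2/2\alpha$.
\end{proof}

We finish with the two degenerations of \eqref{eq:soft}. Let $\mathcal S$ consist of the two rays
from $0$ at angles $\pm\pi/3$, and $\mathcal T$ of those at angles $\pm4\pi/5$, both
oriented upwards. The Airy kernel has the standard representation
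\[
K_{\Ai}(x,y)=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y}
=\int_{\mathcal S}\frac{ds}{2\pi i}\int_{\mathcal T}\frac{dt}{2\pi i}\,
\frac{e^{(s^3-t^3)/3+xt-ys}}{s-t},
\]
in which the singularity at $s=t=0$ is integrable. Define $b>0$ by $\psi'(b)=1/a$.
This choice comes from \cite{LWW}, where the Airy limit is sketched.

\begin{proposition}\label{prop:soft}
As $a\to\infty$, locally uniformly,
\[
e^{-b(\xi-\zeta)/a^{2/3}}K_{\rm soft}(\xi,\zeta)\to2^{1/3}K_{\Ai}(2^{1/3}\xi,2^{1/3}\zeta).
\]
As $a\to0$, the density $a^{-1/3}K_{\rm soft}(a^{-1/3}\xi,a^{-1/3}\xi)$ tends vaguely to
$\sum_{k\ge0}\delta(\xi+k+\frac12)$.
\end{proposition}

The Airy limit agrees with the density stated in \cite{ABK19}. The off-diagonal
formula printed there has a spare factor $2^{-1/3}$.

\begin{proof}
Let $a\ge2$. From $1/b<\psi'(b)<1/(b-1)$ we get $a<b<a+1$. Put
\[
\kappa=(2b^2)^{1/3}\le b,\qquad u_*=b/a-\psi(b)=\beta+O(1/a),\qquad
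H(z)=\log\varphi_b(\kappa z)-(\kappa z)^2/2a .
\]
In \eqref{eq:E}, bend the $s$-path to $b+\mathcal S$. The sum is the residue series of the
integral of $\Gamma(t)e^{ut-t^2/2a}/(s-t)$ over $b+\mathcal T$. Both steps are allowed because
the Gaussian factors decay in the sectors involved and outweigh the gamma
functions. Substituting $b+\kappa s$ and $b+\kappa t$ for $s$ and $t$ gives
\[
e^{-b(u-v)}E(u,v)=\kappa\int_{\mathcal S}\frac{ds}{2\pi i}\int_{\mathcal T}\frac{dt}{2\pi i}\,
\frac{e^{H(t)-H(s)+\kappa(u-u_*)t-\kappa(v-u_*)s}}{s-t}.
\]
Here $a^{-2/3}\kappa\to2^{1/3}$, $\kappa(u-u_*)\to2^{1/3}\xi$ and
$\kappa(v-u_*)\to2^{1/3}\zeta$. Let $r$ run over $b,b+1,\dots$, so that $\sum_rr^{-2}=1/a$.
For $z=\rho e^{i\phi}$, \eqref{eq:phi} gives
\[
H'(z)=-\sum_r\frac{\kappa^3z^2}{r^2(r+\kappa z)},\qquad
\partial_\rho\re H(z)=-\kappa^3\rho^2\sum_r\frac{r\cos3\phi+\kappa\rho\cos2\phi}{r^2\,|r+\kappa z|^2}.
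\]
We have $\kappa/b\to0$ and $1\le\kappa^3\sum_rr^{-3}\to1$, so $H(z)\to-z^3/3$. Both cosines
exceed $\frac14$ on $\mathcal T$, and both are below $-\frac14$ on $\mathcal S$. Moreover
$|r+\kappa z|\le r+\kappa\rho\le r(1+\rho)$. Hence $\re H$ decreases along the rays of $\mathcal T$, and
increases along those of $\mathcal S$, at a rate of at least $\rho^2/(4(1+\rho))$.
Dominated convergence gives the first limit.

For the second, put $s=-k+it$ in the $k$th term of \eqref{eq:E}, with $t$ real. For $u=v$
this term becomes
\[
\int_\R\frac{dt}{2\pi}\,e^{-t^2/2a-it(u+k/a)}\,\frac{\Gamma(k+1-it)}{k!}\,\sinc(it).
\]
The gamma ratio is $\mathbb E\,G_{k+1}^{-it}$. Integrating as in \eqref{eq:theta},
the rescaled density equals
\[
\sum_{k\ge0}\mathbb E\,g_a\big(\xi+a\beta+k+a\log G_{k+1}\big).
\]
As $a\to0$ we have $a\beta\to\frac12$ and $g_a\to\delta$, so the $k$th term tends to
$\delta(\xi+k+\frac12)$. Its absolute integral over $|\xi+a\beta|\le R$ is at most
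$e^{a\pi^2/2}\,\mathbb P(k+a\log G_{k+1}+\sqrt a\,Z\le R)$, with $Z$ an independent standard normal variable.
For $a\le1$ and $k>R\ge1$ the random variable here has mean at least $k$ and variance at most
$2$. Chebyshev's inequality bounds the probability by $2/(k-R)^2$, so we may sum the limits.
\end{proof}

In both picket fence limits each peak carries a single level. This is
Proposition~\ref{prop:gauss} for $\Phi_\infty$, with $d\to\infty$ in the bulk and $d=k+1$ for the
$k$th peak at the edge.

\section*{Conclusions}

Near the $n$th Lyapunov exponent of a complex Ginibre product, the correlation
kernel is the functional \eqref{eq:functional} applied to a sum of $M+2$ independent
log-gamma variables. For $n\propto M$, the central limit theorem for this sum and the bound
\eqref{eq:majorant} yield both critical kernels. The bulk and the soft edge differ only by one
Gumbel summand. The same bound gives the Gaussian regime $n\ll M$ and the agreement
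with Dyson's Brownian motion.

As in \cite{ABK19}, the sine and Airy kernels are obtained here as limits of the
critical kernels. We have not treated the direct GUE limits for $1\ll M\ll N$ or the
distribution of the largest exponent, for which we refer to \cite{LWW}. Nor does the
argument address the conjecture of \cite{ABK19} that the critical kernels persist for
general non-Gaussian or correlated factors.

\end{document}
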